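# An absolute bound on Lehman's parameter of minimally nonideal clutters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a minimally nonideal clutter on $n$ points that is not a degenerate projective plane, and let $r$ and $s$ be the smallest sizes of an edge and of a cover. Lehman proved that $d=rs-n$ is positive. We show that $d\le 560$, whatever the values of $n$, $r$ and $s$. Consequently, the integrality gap of such a clutter is at most $1+560/n$, and only finitely many projective planes can be the core of one. When all edges have the same size we obtain the sharp bound $d\le 2$. The proofs use a projective transformation of the set covering polyhedron, modelled on one due to Shepherd.

**Keywords:** Minimally nonideal clutter; Lehman matrix; Set covering polyhedron

## 1. Introduction

Let $\mathscr C=(V,E)$ be a clutter on $n$ points. Its fractional set covering polyhedron is

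$$P_{\rm c}(\mathscr C)=\{x\in\mathbb R^V : x\ge \mathbf 0,\ x(D)\ge 1 \text{ for all } D\in E\}.$$

The clutter is *ideal* if this polyhedron is integral. It is *minimally nonideal* (mni) if it is not ideal but all its proper minors are. A *cover* is a set meeting every edge, and the minimal covers form the *blocker* $b(\mathscr C)$.

For $k\ge2$, the *degenerate projective plane* with edges $\{1,\dots,k\},\{0,1\},\dots,\{0,k\}$ is mni. We call all other mni clutters *nondegenerate*. They are governed by the following theorem of Lehman [7,8], stated together with a result of Bridges and Ryser [2] (see also [3,12]).

**Theorem 1.1.** *Let $\mathscr C$ be a nondegenerate mni clutter, and let $r$ and $s$ be the smallest sizes of an edge and of a cover. Then:*

(i) *The vertices of $P_{\rm c}(\mathscr C)$ are $\frac1r\mathbf 1$ and the incidence vectors of the minimal covers.*

(ii) *There are exactly $n$ edges of size $r$ and $n$ covers of size $s$. Their incidence matrices $A$ and $B$ have, respectively, $r$ and $s$ ones in each column.*

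(iii) *The number $d=rs-n$ is positive, and the rows can be ordered so that*

$$AB^{T}=B^{T}A=J+dI. \tag{1.1}$$

Here $J$ is the all ones matrix. The matrix $A$ is the *core* of $\mathscr C$, and we call $d$ its *parameter*.

For minimally imperfect graphs, the equation corresponding to (1.1) always has right-hand side $J-I$. Lehman's theorem leaves $d$ undetermined. To our knowledge, the only general bound in the literature is the immediate one, $d\le\min\{r,s\}-1$. Equation (1.1) alone gives nothing better, since a projective plane of order $q$ solves it with $A=B$ and $d=q$. See Cornuéjols, Guenin and Tunçel [4] for a study of this equation.

The examples suggest that $d$ is small. The mni circulants classified by Cornuéjols and Novick [5] have $d=1$, as do Wang's matrices [14]. The Fano plane and the clutter of odd cycles of $K_5$ have $d=2$. We know of no example with $d\ge3$ (see also the catalogue [9]). Novick [11] showed that the Fano plane is the only nondegenerate projective plane that is itself mni. Mayhew, Pivotto and Royle [10] conjectured that no other mni clutter has such a plane as its core, and proved this for orders 2 and 3. The difficulty is that (1.1) says little about the edges outside the core.

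Our main result makes no assumption on those edges.

**Theorem 1.2.** *Every nondegenerate mni clutter satisfies $rs-n\le 560$.*

We do not expect 560 to be optimal, and we have not been able to decide whether $d\le2$ always holds. We do prove this for square matrices.

**Theorem 1.3.** *A nondegenerate mni clutter whose edges all have the same size satisfies $rs-n\le2$.*

Our starting point is Aguilera's study of circulant clutters [1]. There, Shepherd's transformation $x\mapsto x/(\mathbf 1\cdot x-1)$ [13] carries vertices from one polyhedron to another, and the mni circulants are recovered from arithmetic restrictions on the vertices. In Section 2 we use instead the map

$$x\longmapsto \frac{Ax-\mathbf 1}{\mathbf 1\cdot x-s}, \tag{1.2}$$

which is available for every nondegenerate mni clutter. On the images of the minimal covers, certain linear functions take only the values $1$ and $1+d/t$, with $t$ a positive integer. When $d$ is large, the first few of these values are far apart.

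In Section 3 we use the gap between $1+d$ and $1+d/2$ to find a family of core edges that is sparse, yet forces one of these functions to be large. In Section 4 we round a dual solution supported on this family and reach a contradiction, proving Theorem 1.2. Section 5 contains consequences and the proof of Theorem 1.3.

We write $\chi^S$ for the incidence vector of $S$, $x(S)$ for $\sum_{i\in S}x_i$, and $a^+$ for $\max\{a,0\}$. For background on clutters, see [3].

## 2. A transformation of the covering polyhedron

From now on $\mathscr C$ is a nondegenerate mni clutter. We index the rows of $A$ and $B$ by a set $R$, and regard them as subsets $A_j,B_j$ of $V$. The columns are the sets

$$K_v=\{j\in R: v\in A_j\},\qquad M_v=\{j\in R: v\in B_j\}\qquad (v\in V).$$

Equation (1.1) says that

$$|A_i\cap B_j|=1+d\,\delta_{ij},\qquad |K_u\cap M_v|=1+d\,\delta_{uv}. \tag{2.1}$$

In particular $r,s\ge d+1$, and for all $h\in\mathbb R^R$ and $j\in R$,

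$$\sum_{u\in B_j}h(K_u)=h(R)+d\,h_j. \tag{2.2}$$

For a minimal cover $X$ of size $s+t$ and an edge $D$ of size $r+k$, where $t,k\ge1$, set

$$z^X=\frac{A\chi^X-\mathbf 1}{t},\qquad w^D=\frac{B\chi^D-\mathbf 1}{k}.$$

Thus $z^X$ is the image of $\chi^X$ under (1.2). Let $\mathscr Z$ consist of the vectors $z^X$ and $\chi^{K_v}$, and let $\mathscr W$ consist of the vectors $w^D$ and $\chi^{M_v}$. By (1.1),

$$B^Tz^X=\mathbf 1+\frac dt\chi^X,\qquad A^Tw^D=\mathbf 1+\frac dk\chi^D. \tag{2.3}$$

For $w\in\mathscr W$ put $D(w)=\{u\in V:w(K_u)>1\}$. Then $D(w^D)=D$ and $D(\chi^{M_v})=\{v\}$.

**Lemma 2.1.** *Let $z\in\mathscr Z$ and $w\in\mathscr W$.*

(i) *There is a positive integer $t$ such that $z(M_v)\in\{1,1+d/t\}$ for all $v$.*

(ii) *$\mathbf 0\le z\le\mathbf 1$ and $\mathbf 0\le w\le\mathbf 1$.*

(iii) *If $w_j=0$, then $|D(w)\cap B_j|\le1$.*

**Proof.** Part (i) follows from (2.1) and (2.3), and (iii) from the definitions. In (ii), nonnegativity is clear. If $z=z^X$ and $j\in R$, the minimal cover $X$ does not contain $B_j$. For $v\in B_j-X$ we get $z_j\le z(M_v)=1$. The argument for $w^D$ is the same, with $v\in A_j-D$. □

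**Theorem 2.2.** *We have $z\cdot w\ge1$ for all $z\in\mathscr Z$ and $w\in\mathscr W$. Conversely, suppose $z\in\mathbb R^R_+$ has a zero coordinate and $z\cdot w\ge1$ for all $w\in\mathscr W$. Then $z$ dominates a convex combination of members of $\mathscr Z$.*

**Proof.** For any $z$, put $x=B^Tz-\mathbf 1$ and $\gamma=z(R)-r$. Then $x(V)=s\gamma+d$ and

$$Ax=\gamma\mathbf 1+dz,\qquad x(D)=\gamma+k\,(z\cdot w^D-1) \tag{2.4}$$

for every edge $D$ of size $r+k>r$.

If $z=z^X$, then $\gamma=d/t$ and $x=\gamma\chi^X$. If $z=\chi^{K_v}$, then $\gamma=0$ and $x\ge\mathbf 0$. In both cases $x\ge\mathbf 0$ and $x(D)\ge\gamma$, which gives the first assertion.

Now let $z$ be as in the second assertion. The inequalities $z(M_v)\ge1$ give $x\ge\mathbf 0$. The first equation of (2.4), at a zero coordinate of $z$, gives $\gamma\ge0$. By (2.4), $x(D)\ge\gamma$ for every edge $D$. Hence, by Theorem 1.1(i),

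$$x=\frac{\alpha_0}{r}\mathbf 1+\sum_{X\in b(\mathscr C)}\alpha_X\chi^X+\xi,$$

where $\alpha\ge\mathbf 0$, $\xi\ge\mathbf 0$ and $\alpha_0+\sum_X\alpha_X=\gamma$. Write $t_X=|X|-s$. Applying $A$, we obtain

$$dz=Ax-\gamma\mathbf 1\ \ge\sum_{X:\,t_X\ge1}\alpha_Xt_X\,z^X+\sum_v\xi_v\chi^{K_v}.$$

Since $x(V)=s\gamma+d$ and $n/r=s-d/r$, the coefficients on the right add up to $d+\alpha_0d/r\ge d$. □

A *combination of weight $m$* is an expression $Z=\sum_{w\in\mathscr W}\lambda_ww$ with $\lambda\ge\mathbf 0$ and $\sum_w\lambda_w=m$.

**Corollary 2.3.** *Let $\emptyset\ne U\subset R$, $c\in\mathbb R^R_+$ and $m>0$. Suppose that some $z\in\mathscr Z$ vanishes on $U$, and that $c\cdot z\ge m$ for all such $z$. Then there is a combination $Z$ of weight $m$ with $Z_j\le c_j$ for all $j\notin U$.*

**Proof.** By Theorem 2.2, the linear program

$$\min\{c\cdot z: z\ge\mathbf 0,\ z=0\text{ on }U,\ z\cdot w\ge1\text{ for all }w\in\mathscr W\}$$

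is feasible and has value at least $m$. Scale down an optimal dual solution. □

Given a combination, let $\lambda(u)$ be the sum of the $\lambda_w$ with $u\in D(w)$.

**Lemma 2.4.** *Let $Z$ be a combination of weight $m$.*

(i) *If $S\subset K_u$ and $|S|=a\ge2$, then $Z(S)\le m+(a-1)\lambda(u)$.*

(ii) *If $Z_j=0$, then $\sum_{u\in B_j}\lambda(u)\le m$.*

**Proof.** We have $w(S)\le1$ if $u\notin D(w)$, and $w(S)\le a$ always. This gives (i). Part (ii) follows from Lemma 2.1(iii). □

## 3. Sparse sets of small level

Fix a point $g\in V$, and put

$$\Sigma=K_g\cap M_g,\qquad M'=M_g-\Sigma.$$

By (2.1), $|\Sigma|=d+1$, and the *petals* $B_i-\{g\}$, $i\in\Sigma$, are pairwise disjoint. This configuration is a standard consequence of Lehman's theorem, used for instance by Guenin [6].

For $z\in\mathscr Z$ define $t(z)\in\{1,2,\dots,\infty\}$ by

$$z(M_g)=1+\frac{d}{t(z)},$$

where $d/\infty=0$. The *level* of a set $U\subset R-K_g$ is

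$$t(U)=\max\{t(z): z\in\mathscr Z,\ z\text{ vanishes on }U\}.$$

This is well defined because $\chi^{K_g}$ vanishes on $U$. Also, $t(\emptyset)=\infty$, as $\chi^{K_v}$ shows for $v\neq g$.

We write $\deg_U(u)=|K_u\cap U|$, and we often use that $|K_u\cap M_g|=1$ for $u\ne g$. Throughout this section and the next we make the following assumption, which will lead to a contradiction.

**Assumption 3.1.** $d>560$.

**Lemma 3.2.** *There are a set $W\subset R-(K_g\cup M_g)$ with $t(W\cup M')=1$ and vectors $w^i\in\mathscr W$, $i\in\Sigma$, such that:*

(i) *$w^i$ vanishes outside $W\cup M'\cup\{i\}$, and $w^i_i=1$;*

(ii) *$\sum_{i\in\Sigma}w^i_j\ge d/2$ for all $j\in W$;*

(iii) *$w^i(K_u)\le3$ and $\deg_W(u)\le6$ for all $i\in\Sigma$ and $u\in V$.*

**Proof.** Let $\ell=\lfloor d/2\rfloor+2$. Choose a point $p_i$ in each of $\ell$ petals $B_i-\{g\}$, and set

$$W_0=\bigcup_iM_{p_i}-(K_g\cup M_g).$$

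If $z\in\mathscr Z$ vanishes on $W_0\cup M'$, then $z_i=z(M_{p_i})\ge1$ for each chosen petal. Thus $z(M_g)\ge\ell>1+d/2$, and so $t(W_0\cup M')=1$. Let $W\subset W_0$ be minimal with $t(W\cup M')=1$.

Every $z\in\mathscr Z$ vanishing on $W\cup M'$ has $z(\Sigma)=d+1$, and hence equals 1 on $\Sigma$. For $i\in\Sigma$, apply Corollary 2.3 with $c=\chi^{\{i\}}$ and $m=1$, and let $w^i$ be any vector occurring with positive coefficient. It has the support required in (i), and $1\le w^i(K_g)=w^i_i\le1$. This proves (i), and shows that $g\notin D(w^i)$.

Let $j\in W$. By minimality, some $z\in\mathscr Z$ vanishes on $(W-\{j\})\cup M'$ and has $z(\Sigma)\le1+d/2$. Adding the inequalities $1\le z\cdot w^i\le z_i+w^i_j$ over $i\in\Sigma$ gives (ii).

For (iii), consider the combination $\psi=\sum_{i\in\Sigma} w^i$, of weight $d+1$. Suppose first that $w^i=w^D$, where $|D|=r+k$ and $d/k>2$. Put $a=\lceil d/k\rceil\ge3$. Each $u\in D$ has $w^i(K_u)=1+d/k$, and so $\deg_W(u)\ge a$. By (ii) and Lemma 2.4(i),

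$$\lambda(u)\ge\frac d2-\frac{d/2+1}{a-1}\qquad (u\in D).$$

Since $w^i_i=1$, the set $D\cap B_i$ has $k+1$ points. For each of the $d$ indices $l\in\Sigma-\{i\}$ we have $w^l_i=0$, so $D(w^l)$ contains at most one of these points. Therefore

$$(k+1)\Big(\frac d2-1-\frac{d/2+1}{a-1}\Big)\le d.$$

As $a\ge3$, the second factor is at least $d/4-3/2>d/5$, so $k\le3$. Then $a\ge d/3$, so the second factor is at least $d/2-3>d/3$. Hence $k=1$ and $a=d$. But $|D|=r+1>\ell$, so some $u\in D$ differs from all the $p_i$. By (2.1), this point has $\deg_W(u)\le\ell<d$, a contradiction.

Suppose next that $w^i=\chi^{M_p}$. Then $p\ne g$, and at least $d$ elements of $K_p\cap M_p$ lie in $W$. So $\psi(K_p)\ge d^2/2$. Every other $w^l$ differs from $\chi^{M_p}$, and by the previous case $w^l(K_p)\le3$. This gives $d^2/2\le(d+1)+3d$, again a contradiction.

Thus each $w^i$ is a vector $w^D$ with $d/k\le2$, and $w^i(K_u)\le3$ for all $u$. Finally, $\deg_W(u)\,d/2\le\psi(K_u)\le3(d+1)$ gives $\deg_W(u)\le6$. □

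Fix $W$ and the $w^i$ as in Lemma 3.2. Fix also an index $o\in\Sigma$, with petal $\pi=B_o-\{g\}$. The next lemma certifies the level of a set by a combination that avoids $o$.

**Lemma 3.3.** *Let $U\subset R-K_g$ have finite level, and put $m=d/t(U)$. There is a combination $Z$ of weight $m$ such that:*

(i) *$\sum_{u\in\pi}\lambda(u)\le m$;*

(ii) *$Z(K_u\cap U)\ge m-1$ for all $u\ne g$;*

(iii) *$Z_j\ge m-1-d/t(U-\{j\})$ for all $j\in U$.*

**Proof.** Let $c$ be the incidence vector of $M_g-\{o\}$. If $z\in\mathscr Z$ vanishes on $U$, then $c\cdot z\ge z(M_g)-1\ge m$. Take $Z$ from Corollary 2.3.

Since $Z_o=0$, Lemma 2.4(ii) gives (i). For $u\ne g$ we have $Z(K_u)\ge m$ and $Z(K_u-U)\le c(K_u)\le1$, which gives (ii). For (iii), take $z\in\mathscr Z$ vanishing on $U-\{j\}$ with $t(z)=t(U-\{j\})$. Then $m\le z\cdot Z\le Z_j+z(M_g)$. □

We now make almost all degrees on $\pi$ at most 2. Define

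$$q(U)=\sum_{u\in\pi}(\deg_U(u)-2)^+.$$

**Lemma 3.4.** *There is a set $U\subset W\cup M'$ with $t(U)\le4$ and $q(U)\le4$.*

**Proof.** Put $\psi'=\sum_{i\in\Sigma-\{o\}}w^i$. Then $\psi'_j\ge d/2-1$ for $j\in W$. By Lemmas 2.1(iii) and 3.2, the numbers $\psi'(K_u)-d$, $u\in\pi$, are nonnegative and add up to at most $2d$.

For $u\in\pi$, let $j(u)$ be the element of $K_u\cap M_g$. Each element of $M'$ equals $j(u)$ for exactly one $u\in\pi$. Let $F$ be the set of those $j(u)\in M'$ for which $\deg_W(u)\ge2$.

If $a=\deg_W(u)\ge2$, then $\psi'(K_u)-d\ge(a-2)(d/2-1)+\psi'_{j(u)}-2$. Since the left side is nonnegative, it follows both for $a=2$ and for $a\ge3$ that

$$\psi'(K_u)-d\ge(a-2)(d/2-3)+(\psi'_{j(u)}-2)^+.$$

Adding these inequalities, we get

$$q(W)\,(d/2-3)+\sum_{j\in F}(\psi'_j-2)^+\le2d. \tag{3.1}$$

In particular, $q(W)\le4$.

*Case 1: $q(W)\ge3$.* Take $U=W\cup(M'-F)$, so that $q(U)=q(W)$. If $z\in\mathscr Z$ vanishes on $U$, then (3.1) and $z\le\mathbf 1$ give

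$$d\le z\cdot\psi'\le2z(M_g)+\sum_{j\in F}(\psi'_j-2)^+\le2z(M_g)+\frac d2+9.$$

Hence $z(M_g)\ge d/4-9/2>1+d/5$, and $t(U)\le4$.

*Case 2: $q(W)\le2$.* Let $U\subset W\cup M'$ be minimal with $t(U)=1$, and take $Z$ from Lemma 3.3. It has weight $d$, and $Z_j\ge d/2-1$ on $U$. By Lemma 2.4(i),

$$\lambda(u)\ge\frac d4-\frac32\quad\text{if }\deg_U(u)\ge3,\qquad \lambda(u)\ge\frac d3-\frac43\quad\text{if }\deg_U(u)\ge4.$$

Let $\nu$ be the number of points of $\pi$ with $\deg_U(u)\ge3$. By Lemma 3.3(i), $\nu\le4$, and if $\nu=4$ then all four have degree exactly 3. Moreover, $\deg_U\le\deg_W+1$ gives $q(U)\le q(W)+\nu$. So $U$ is as required unless $\nu=3$ and $q(U)=5$.

In that situation, one of the three points has $\lambda(u)\le d/3$. Lemma 2.4(i), applied to three elements of $K_u\cap U$, shows that one of them has $Z_j\le5d/9$. By Lemma 3.3(iii),

$$\frac{d}{t(U-\{j\})}\ge\frac{4d}9-1>\frac d3.$$

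Thus $t(U-\{j\})\le2$ and $q(U-\{j\})\le4$. □

## 4. Rounding, and the bound on the parameter

Inside the set given by Lemma 3.4, choose $U$ minimal subject to $t(U)\le7$. Put $t=t(U)$ and $m=d/t$, and take $Z$ from Lemma 3.3. Then $q(U)\le4$ and

$$Z_j\ge m-1-d/8\qquad(j\in U). \tag{4.1}$$

By Lemma 3.3(ii), $\deg_U(u)\ge1$ for all $u\ne g$. Call $j\in U$ *full* if $K_u\cap U=\{j\}$ for some $u\ne g$. Again by Lemma 3.3(ii),

$$Z_j\ge m-1\qquad(j\text{ full}). \tag{4.2}$$

Define $h\in\mathbb R^R$ to be 1 on the full elements, $1/2$ on the other elements of $U$, and 0 outside $U$. Put

$$\varepsilon(u)=h(K_u)-1,\qquad H=\sum_{u\in\pi}\varepsilon(u).$$

Then $\varepsilon(g)=-1$, and $\varepsilon(u)\ge0$ for $u\ne g$. We first bound $H$ from below in two ways.

**Lemma 4.1.** *We have $H\ge1+\varepsilon(u)$ for every $u\in\pi$, and $H\ge t$.*

**Proof.** By (2.2), the sum of $\varepsilon$ over $B_j$ equals $h(R)-s$ whenever $j\notin U$. For $j=o$ this gives

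$$H=h(R)-s+1.$$

Let $u\in\pi$. Of the $d+1$ elements of $K_u\cap M_u$, at most seven lie in $W\cup M_g$. Let $j$ be one of the others. Then $j\notin U$, $u\in B_j$ and $g\notin B_j$. So $\varepsilon$ is nonnegative on $B_j$, and $\varepsilon(u)\le h(R)-s=H-1$.

This also proves $H\ge t$ when $t=1$. If $t\ge2$, the level of $U$ is attained by a vector $z^X$ with $g\in X$ and $|X|=s+t$. As $z^X$ vanishes on $U$, we have $|X\cap A_j|=1$ for all $j\in U$. Therefore

$$h(R)=\sum_{u\in X}h(K_u)\ge|X|-1=s+t-1.\qquad\square$$

**Proof of Theorem 1.2.** Let $f(u)$ be the number of full elements of $K_u$, so that

$$2\varepsilon(u)=\deg_U(u)+f(u)-2. \tag{4.3}$$

Lemma 2.4(i), with (4.1) and (4.2), gives the following for $u\in\pi$:

(a) if $f(u)\ge2$, then $\lambda(u)\ge m-2$;

(b) if $f(u)\ge1$ and $\deg_U(u)\ge2$, then $\lambda(u)\ge m-2-d/8$;

(c) if $\deg_U(u)\ge3$, then $\lambda(u)\ge m-3/2-3d/16$.

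Whenever $\varepsilon(u)>0$, the hypothesis of (b) or of (c) holds. Recall also that $\sum_{u\in\pi}\lambda(u)\le m$.

*Case 1: $t\le2$.* Here $m\ge d/2$, so the bounds in (b) and (c) exceed $m/2$. Hence at most one point of $\pi$ has $\varepsilon(u)>0$, and $H=\varepsilon(u)$ for some $u\in\pi$. This contradicts Lemma 4.1.

*Case 2: $f(u_0)\ge2$ for some $u_0\in\pi$.* By (a), every other point of $\pi$ has $\lambda(u)\le2$. The bound in (b) is at least $d/56-2>2$, so the hypothesis of (b) fails at those points. By (4.3),

$$H-\varepsilon(u_0)=\frac{q'}2,\qquad\text{where } q'=\sum_{u\in\pi-\{u_0\}}(\deg_U(u)-2)^+.$$

Lemma 4.1 gives $q'\ge2$. Since $q(U)\le4$, we have $\varepsilon(u_0)\le\deg_U(u_0)-1\le5-q'$. Hence

$$t\le H\le5-q'/2\le4.$$

As $q'>0$, some $u\in\pi-\{u_0\}$ has $\deg_U(u)\ge3$. Now $m\ge d/4$ and (c) give $\lambda(u)\ge d/16-3/2>2$, a contradiction.

*Case 3: $t\ge3$ and $f\le1$ on $\pi$.* Let $N$ be the number of points of $\pi$ satisfying the hypothesis of (b). By Lemma 4.1 and (4.3),

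$$2t\le2H\le q(U)+N\le4+N.$$

Consequently $(2t-4)(d/t-2-d/8)\le d/t$, that is,

$$d\left(\frac{2t-5}{t(2t-4)}-\frac18\right)\le2.$$

For $t=3,4,5,6,7$, the expression in parentheses equals $\frac1{24},\frac1{16},\frac1{24},\frac1{48},\frac1{280}$, respectively. Thus $d\le560$, contradicting Assumption 3.1. □

## 5. Applications

### 5.1. Integrality gaps and projective planes

**Corollary 5.1.** *Let $\mathscr C$ be a nondegenerate mni clutter on $n$ points. For every $c\in\mathbb R^V_+$,*

$$\min_{X\in b(\mathscr C)}c(X)\le\Big(1+\frac{560}n\Big)\min_{x\in P_{\rm c}(\mathscr C)}c\cdot x.$$

**Proof.** We may assume that the minimum on the right is attained at $\frac1r\mathbf 1$. The average of the vectors $\chi^{B_j}$ is $\frac sn\mathbf 1=(1+d/n)\frac1r\mathbf 1$, so some $B_j$ has the required cost. □

The order $1/n$ is best possible, since the odd cycle on $n$ points has gap $1+1/n$. The bound $d<\min\{r,s\}$ gives only $1+O(1/\sqrt n)$.

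**Corollary 5.2.** *No projective plane of order $q>560$ is the core of an mni clutter.*

**Proof.** If $A$ is the incidence matrix of such a plane, then $A^{-1}=(A^T-J/r)/q$. By (1.1),

$$B^T=\frac dq A^T+\Big(1-\frac dq\Big)\frac Jr.$$

The entries of $B$ thus take two values differing by $d/q$, so $d=q$. This contradicts Theorem 1.2. □

### 5.2. Clutters with edges of one size

Suppose now that all edges have size $r$, so that $\mathscr W=\{\chi^{M_v}:v\in V\}$. We keep the notation $g$ and $\Sigma$, but drop Assumption 3.1. For $S\subset V$ put $M(S)=\bigcup_{p\in S}M_p$. Theorem 2.2, applied to $\chi^{R-U}$, gives:

$$\text{if $U\subset R$ contains no $M_v$, then some $z\in\mathscr Z$ vanishes on $U$.} \tag{5.1}$$

**Lemma 5.3.** *Suppose all edges have size $r$ and $d\ge3$. Let $S$ consist of $g$ and one point from each of $d$ petals. Then the remaining petal contains a point $v$ with $M_v\subset M(S)$.*

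**Proof.** Let $o$ index the remaining petal, and put $U=M(S)-(\Sigma-\{o\})$. A vector $z\in\mathscr Z$ vanishing on $U$ would equal 1 on $\Sigma-\{o\}$, and would have $z(M_g)=d$. This contradicts Lemma 2.1(i), since $d-1$ does not divide $d$.

By (5.1), some $M_v$ is contained in $U$, and clearly $v\ne g$. The set $M_v$ meets $K_g$, and $U\cap K_g=\{o\}$. Hence $v\in B_o$. □

**Proof of Theorem 1.3.** Suppose $d\ge3$.

*Case 1: $d\ge4$, and two distinct sets $B_a,B_b$ share distinct points $v,v'$.* Since $B$ is nonsingular and has constant column sums, we can choose $c\in M_{v'}-M_v$. By (2.1), each of $B_a,B_b,B_c$ has a point outside the other two. Let $S$ consist of three such points and $v$, and put $U=M(S)-\{a,b,c\}$.

If $u\in S$, then $M_u$ meets $\{a,b,c\}$. If $u\notin S$, the $d+1\ge5$ sets $B_j$ with $j\in K_u\cap M_u$ pairwise meet only in $u$, so one of them misses $S$. In both cases $M_u\not\subset U$.

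By (5.1), some $z\in\mathscr Z$ vanishes on $U$. Then $z_a=z_b=z_c=1$, $z(M_v)=2$ and $z(M_{v'})\ge3$. This contradicts Lemma 2.1(i).

*Case 2: $d\ge4$, and any two distinct sets $B_j$ share at most one point.* In Lemma 5.3, the $s$ sets $B_j$ through $v$ pairwise meet only in $v$, and each meets $S$. As $|S|=d+1\le s$, we get $s=d+1$, and each of these sets contains exactly one point of $S$.

The set $B_o$ contains $g$. Each of the other $d$ sets meets each petal at most once. So a given $v$ serves for at most $d!$ of the $d^d$ choices of $S$ with $o$ fixed. There are $d$ possibilities for $v$, and $d\cdot d!<d^d$, a contradiction.

*Case 3: $d=3$.* Choose $p_1,p_2,p_3$ in distinct petals so that $|M(\{g,p_1,p_2,p_3\})|$ is minimum, and let $p_4$ be given by Lemma 5.3. By minimality, any three of the four points, together with $g$, give the same union. Hence every $B_j$ that avoids $g$ and contains one $p_i$ contains another.

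Give $j\in R$ the label $\{i:p_i\in B_j\}$. For $u\ne g$, at most one element of $K_u$ has a singleton label. Let $h$ be $1$ on the label $\{1,2\}$, $-1$ on the label $\{3,4\}$, and $0$ otherwise.

If $u\notin\{g,p_1,\dots,p_4\}$, the nonempty labels on $K_u$ partition $\{1,2,3,4\}$. So $\{1,2\}$ occurs if and only if $\{3,4\}$ does, and $h(K_u)=0$. The nonempty labels on $K_g$ are singletons, so $h(K_g)=0$.

On $K_{p_i}$, the symbol $i$ occurs in four labels and every other symbol in one. These labels must be $\{i\}$ and the three pairs containing $i$. Thus $h(K_{p_i})$ equals $1$ for $i=1,2$, and $-1$ for $i=3,4$.

Now apply (2.2) to the index $j\in\Sigma$ with $p_1\in B_j$, and then to the one with $p_3\in B_j$. The first gives $h(R)=1$ and the second gives $h(R)=-1$, a contradiction. □

The Fano plane shows that Theorem 1.3 is sharp.
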